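# Corrector-predictor interior-point algorithms for M-matrix linear complementarity problems: logarithmic dependence on the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Illés, Povh, and Rigó observed that a corrector-predictor (CP) interior-point algorithm (IPA) quickly solves a linear complementarity problem (LCP) with Csizmadia's matrix, although this matrix has exponential handicap. We ask whether the signs of the matrix can account for such behavior, and we show that they can. Let the matrix be $P_*(\kappa)$ with nonpositive off-diagonal entries. From a central starting point, their CP IPA with an adaptive update parameter needs $O(n\log\frac{(2+\kappa)n\mu^0}{\epsilon})$ iterations. The same bound holds for an IPA that uses no neighborhood and chooses a common step length by the ratio test with a fixed safeguard, provided that its corrector only aims at lowering products that exceed $\epsilon/n$. Without the corrector, this IPA takes $\Theta(n+\log\frac1\epsilon)$ iterations on the Csizmadia test problem. When $\kappa$ exceeds a fixed polynomial in $n$, we prove a matching $\Omega(n\log\kappa)$ lower bound for all feasible methods that at most triple each variable in a step and never exceed twice the initial gap. Without the sign condition, such methods can need exponentially many steps.

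**Key words.** corrector-predictor interior-point algorithm, linear complementarity problem, M-matrix, handicap, ratio test, iteration complexity

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction

### 1.1. The linear complementarity problem

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the problem

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge 0. \tag{LCP}$$

Products, quotients, and inequalities are componentwise, and $e$ is the all-ones vector. We write $\mathcal F^+=\{(x,s)>0: s=Mx+q\}$ and call a point of $\mathcal F^+$ *central* if $xs$ is a multiple of $e$. Throughout, a point $(x^0,s^0)\in\mathcal F^+$ is given, $\mu^0=(x^0)^Ts^0/n$, and $0<\epsilon<n\mu^0$. The goal is a point of $\mathcal F^+$ with gap $x^Ts\le\epsilon$.

### 1.2. Motivation for our work

The CP IPA of Darvay, Illés, Povh, and Rigó [6] uses the algebraically equivalent transformation (AET) of [5] with $\varphi(t)=t-\sqrt t$. Its iteration bound is linear in the handicap $\kappa$. One of the test matrices in [6] is Csizmadia's matrix $C_n$, which has ones on the diagonal, $-1$ below it, and zeros above it. Its handicap is $2^{2n-8}-\frac14$ for $n\ge4$ [7, 8]. Nevertheless, the implementation in [6] needed only 153 iterations for $n=500$. That implementation also ignores the neighborhood and takes 95% of the step allowed by the ratio test.

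The discussion in [6] connects this success with the AET and asks whether $\log\kappa$ could replace $\kappa$ in the analysis. We look at a different feature of the experiment: $C_n$ has no positive entry off its diagonal.

*Does this sign pattern make the handicap harmless, and does it justify ratio-test steps taken without any neighborhood?*

### 1.3. Related work

Kojima et al. [10] proved that $O((1+\kappa)\sqrt n)$ iterations halve the gap of a $P_*(\kappa)$-LCP. Ma, Végh, and Vladu [11] recently improved this to $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$. For $C_n$ both bounds are exponential in $n$. The idea of analyzing Newton's method in a weighted norm, in which it converges independently of the handicap, is due to [11]. We use it with explicit weights that are available for M-matrices.

For *symmetric* M-matrices, whose handicap is zero, Vladu [15] obtained an IPA with $\widetilde O(n^{1/3})$ iterations. As in his work, we exploit the constant sign of the predictor and amortize the short steps. His potential function uses symmetry, whereas ours does not.

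E.-Nagy and Végh [9] showed that $\kappa\le2^{O(L)}$ for sufficient matrices of bit length $L$. They also gave an algorithm that searches for a row scaling with small handicap. Such a scaling exists for $C_n$, but it changes the central path. Moreover, LCPs with nonpositive off-diagonal entries are solvable with at most $n$ linear systems by Chandrasekaran's method [3]. Our subject is therefore the complexity of IPAs applied to the given data, and not polynomial solvability.

The predictor of [6] is the primal-dual affine scaling direction. Monteiro, Adler, and Resende [12] proved that this direction gives a polynomial algorithm for linear and convex quadratic programs when the steps are very short. We are not aware of an earlier polynomial bound for it with plain ratio-test steps, even for symmetric M-matrices.

### 1.4. Our contribution

For $P_*(\kappa)$-matrices with nonpositive off-diagonal entries and a central starting point, we prove the iteration bound

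$$O\Big(n\log\frac{(2+\kappa)\,n\mu^0}{\epsilon}\Big) \tag{1.1}$$

for two algorithms. The first is the CP IPA of [6] with an adaptive update parameter (Theorem 5.5). The second takes ratio-test steps with a common step length, and its corrector is restricted to lowering products (Theorem 5.6). It needs no neighborhood and can start from any point of $\mathcal F^+$, at the cost of an additive term. Both theorems also give bounds that do not involve $\kappa$ at all.

We then determine the order of the iteration count of the ratio-test predictor on the Csizmadia test problem (Theorem 6.1). We also show that (1.1) is optimal for a broad class of feasible methods when $\kappa$ is large and $n\mu^0/\epsilon$ is polynomial in $n$ (Theorem 6.2). A short example shows that the sign condition cannot be dropped (Proposition 6.3). The code used in [6] takes separate step lengths for $x$ and $s$, and our theorems do not cover it.

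Section 2 treats the matrix classes and section 3 the search directions. Section 4 states the algorithms, and section 5 analyzes them. Section 6 studies three families of problems, and section 7 concludes.

## 2. LCPs with M-matrices

### 2.1. $P_*(\kappa)$-matrices and M-matrices

A matrix $M$ is $P_*(\kappa)$ if every $d\in\mathbb R^n$ satisfies

$$d^TMd+4\kappa\sum_{i:\ d_i(Md)_i>0}d_i(Md)_i\ge0. \tag{2.1}$$

The least such $\kappa\ge0$ is the *handicap*. The matrices of finite handicap are the *sufficient* matrices [14]. They have nonnegative principal minors, and they include all matrices with positive principal minors [4, 10].

An *M-matrix* has nonpositive off-diagonal entries and nonnegative principal minors. Hence every sufficient matrix with nonpositive off-diagonal entries, and in particular $C_n$, is an M-matrix. An M-matrix with positive principal minors has a nonnegative inverse [2, Chapter 6].

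Until section 6.3, $M$ is an M-matrix and $\kappa\in[0,\infty]$ is an upper bound on its handicap.

### 2.2. Growth of the slack variables

Let $\gamma^0$ be the geometric mean of the products $x_i^0s_i^0$. Define $\Lambda=\min\{\Lambda_1,\Lambda_2\}$, where

$$\Lambda_1=n\log\frac{3(1+4\kappa)\mu^0}{\gamma^0},\qquad \Lambda_2=\sum_{i=1}^n\log\Big(2+\sum_{j\ne i}\frac{|m_{ij}|x_j^0}{s_i^0}\Big).$$

The first estimate below rests on a standard level-set argument; see [10].

**Lemma 2.1.** *If $(x,s)\in\mathcal F^+$ and $xs\le2x^0s^0$, then $\sum_i\log(s_i/s_i^0)\le\Lambda$.*

*Proof.* Let $\kappa<\infty$ and $d=x-x^0$. Then

$$d_i(Md)_i=x_is_i+x_i^0s_i^0-x_is_i^0-x_i^0s_i\le3x_i^0s_i^0.$$

By (2.1), $\sum_i x_i^0s_i\le3(1+4\kappa)n\mu^0$. The arithmetic-geometric mean inequality for the numbers $x_i^0s_i$ gives the bound $\Lambda_1$.

For $\Lambda_2$, fix $i$. If $x_i\ge x_i^0$, then $s_i\le2s_i^0$. Otherwise $m_{ii}d_i\le0$, and so $s_i-s_i^0=(Md)_i\le\sum_{j\ne i}|m_{ij}|x_j^0$. ∎

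## 3. Search directions in relative form

At $(x,s)\in\mathcal F^+$ we consider the Newton system

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=xs\,r, \tag{3.1}$$

where $r\in\mathbb R^n$. The predictor corresponds to $r=-e$. The AET direction with target $\mu$ corresponds to $r=r_\varphi(xs/\mu)$, where

$$r_\varphi(t)=\frac{\varphi(1)-\varphi(t)}{t\varphi'(t)}.$$

For $\varphi(t)=t-\sqrt t$ and $v=\sqrt{xs/\mu}$, this is

$$r=\frac{2(e-v)}{2v-e}. \tag{3.2}$$

Put $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and

$$B=S^{-1}MX,\qquad G=(I+B)^{-1},\qquad g=Ge.$$

The relative displacements $u=\Delta x/x$ and $z=\Delta s/s$ are

$$u=Gr,\qquad z=r-Gr. \tag{3.3}$$

The next lemma contains the path product inequality for inverse M-matrices [16].

**Lemma 3.1.** *The matrix $G$ exists and is nonnegative. For all $i,j,k$ we have $G_{kk}\le1$ and $G_{ik}G_{kj}\le G_{ij}$.*

*Proof.* The matrix $B$ is an M-matrix. Each principal minor of $I+B$ is 1 plus a sum of principal minors of $B$. Thus $I+B$ and all its principal submatrices have nonnegative inverses.

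Let $B'$ arise from $B$ by deleting row and column $k$. The same expansion gives

$$0<G_{kk}=\frac{\det(I+B')}{\det(I+B)}\le1.$$

For $i,j\neq k$, the $(i,j)$ entry of $(I+B')^{-1}$ is $G_{ij}-G_{ik}G_{kj}/G_{kk}$, and it is nonnegative. For $k\in\{i,j\}$, the claimed inequality follows from $G_{kk}\le1$. ∎

We measure proximity to the central path in the weighted $\ell_1$-norm

$$\|b\|_G=e^T(I+G)|b|.$$

This norm is monotone in $|b|$ and is at least $\|b\|_1$.

## 4. Two CP IPAs

The first algorithm has the directions and the order of steps of [6]. Its update parameter is read off from the predictor direction.

**Algorithm 4.1 (adaptive CP IPA).** Start from $(x^0,s^0)$ and $\mu=\mu^0$, where $\|x^0s^0/\mu^0-e\|_G\le\frac1{100}$. While $x^Ts>\epsilon$, repeat the following.

1. *Corrector step.* Solve (3.1) with $r$ from (3.2), and take the full step.
2. *Predictor step.* At the new point, solve (3.1) with $r=-e$, and take a step of length
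$$\theta=\frac1{20\,(n+\|\Delta x/x\|_1)}.$$
3. *Update.* Replace $\mu$ by $(1-\theta)\mu$.

Every central point satisfies the starting condition.

For the second algorithm, fix a safeguard $\sigma\in(0,1)$. A *ratio-test step* has length $\alpha=\min\{1,\sigma\alpha_{\max}\}$, where $\alpha_{\max}\in(0,\infty]$ is the supremum of the step lengths that keep both $x$ and $s$ positive.

**Algorithm 4.2 (ratio-test CP IPA).** Start from any $(x^0,s^0)\in\mathcal F^+$. While $x^Ts>\epsilon$, repeat the following.

1. *Corrector step.* Choose any $r\le0$ such that $r_i=0$ whenever $x_is_i\le\epsilon/n$. Solve (3.1) and take a ratio-test step.
2. *Predictor step.* At the new point, solve (3.1) with $r=-e$, and take a ratio-test step.

The choice $r=0$ omits the corrector. Another admissible choice is $r_i=r_\varphi(\max\{1,x_is_i/\mu\})$, for any AET function $\varphi$ and any target $\mu\ge\epsilon/n$. This is the negative part of the AET right-hand side, in the sense of Ai and Zhang [1]. Neither algorithm needs to know $\kappa$.

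## 5. Analysis of the CP IPAs

### 5.1. A technical lemma

The entries of $G$ may be exponentially large. Lemma 3.1 nevertheless controls both the second-order term of a Newton step and the change of $G$.

**Lemma 5.1.** *Let $\lambda=\|r\|_G\le\frac1{20}$ and $h=(I+G)|r|$. Then $|r|,|u|,|z|\le h$, and the full Newton step leads to a point of $\mathcal F^+$. If $G^+$ is the matrix $G$ at that point, then*

$$\|h^2\|_G\le2\lambda^2,\qquad \|b\|_{G^+}\le\tfrac54\|b\|_G\quad\text{for all } b.$$

*Proof.* The bounds on $r,u,z$ follow from (3.3). Since $\|h\|_1=\lambda<1$, the new point is strictly feasible.

Let $H=I+G$. Lemma 3.1 gives $H_{ik}H_{kj}\le2H_{ij}$ for all $i,j,k$. Hence $H\operatorname{diag}(h)H\le2\lambda H$, and

$$\|h^2\|_G=e^TH\operatorname{diag}(h)H|r|\le2\lambda^2.$$

Next put $U=\operatorname{diag}(e+u)$, $Z=\operatorname{diag}(e+z)$, and $E=I-ZU^{-1}$. The new matrix $B$ is $Z^{-1}BU$, so

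$$G^+=U^{-1}(I+B-E)^{-1}Z.$$

We have $\sum_i|E_{ii}|\le\eta:=2\lambda/(1-\lambda)<1$. By Lemma 3.1, $G|E|G\le\eta G$, and therefore $|(GE)^kG|\le\eta^kG$ for all $k$. The series $\sum_{k\ge0}(GE)^kG$ thus converges to $(I+B-E)^{-1}$. Consequently,

$$G^+\le\frac{1+\lambda}{(1-\lambda)(1-\eta)}\,G=\frac{1+\lambda}{1-3\lambda}\,G\le\frac54G.\qquad∎$$

### 5.2. The corrector step

For Algorithm 4.1 we write $f=xs/\mu-e$ and use the potential

$$\Phi=\sum_i\log x_i+n\log\mu.$$

**Lemma 5.2.** *If $\|f\|_G\le\frac1{100}$, then the corrector step of Algorithm 4.1 is strictly feasible. It yields $\|f^+\|_{G^+}\le\frac1{2000}$ and increases $\Phi$ by at most $0.0102$.*

*Proof.* We have $0.99e\le v^2\le1.01e$. By (3.2),

$$|r|=\frac{2|f|}{(e+v)(2v-e)}\le1.02|f|.$$

So Lemma 5.1 applies with $\lambda\le0.0102$, and $\Phi$ increases by at most $\|u\|_1\le\lambda$.

Since $e+r=e/(2v-e)$, we obtain

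$$f^+=v^2(e+r+uz)-e=\tfrac14(2v-e)r^2+v^2uz.$$

Thus $|f^+|\le1.27h^2$, and $\|f^+\|_{G^+}\le\frac54\cdot1.27\cdot2\lambda^2<\frac1{2000}$. ∎

### 5.3. The predictor step

**Lemma 5.3.** *If $\|f\|_G\le\frac1{2000}$, then the predictor step of Algorithm 4.1 is strictly feasible. After the update of $\mu$ we have $\|f^+\|_{G^+}\le\frac1{100}$, and $\Phi$ has decreased by at least $\frac1{20}$.*

*Proof.* The step is the full Newton step for $r=-\theta e$, so $u=-\theta g$. Since $g\ge0$, the choice of $\theta$ gives $\lambda=\theta(n+e^Tg)=\frac1{20}$. Moreover,

$$f^+=f+\frac{(e+f)\,uz}{1-\theta}.$$

By Lemma 5.1 and $\theta\le\frac1{20}$,

$$\|f^+\|_{G^+}\le\frac54\Big(\frac1{2000}+\frac{1.0005}{0.95}\cdot\frac2{400}\Big)<\frac1{100}.$$

The change in $\Phi$ is $\sum_i\log(1-\theta g_i)+n\log(1-\theta)\le-\lambda$. ∎

### 5.4. Ratio-test steps

If a component of $x$ blocks a short step, the corresponding component of $s$ grows by a constant factor. For an M-matrix, later steps can undo this growth only at the rate at which they lower the product. The following lemma makes this precise. Put

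$$c=\frac1\sigma\log\frac1{1-\sigma}\ge1.$$

**Lemma 5.4.** *Consider a ratio-test step with $r\le0$, and put $\xi=-\alpha u$ and $\rho=-\alpha r$. Then $\xi\ge0$, $0\le\rho<2e$, $x^+\le x$, and $s^+<2s$. For every $i$,*

$$x_i^+s_i^+\le\exp(-\rho_i)\,x_is_i, \tag{5.1}$$

$$\log\frac{s_i^+}{s_i}\ge\frac{\xi_i}2-c\rho_i. \tag{5.2}$$

*Proof.* By (3.3), $\xi=G\rho\ge0$. The new point is given by

$$x_i^+=x_i(1-\xi_i),\qquad s_i^+=s_i(1+\xi_i-\rho_i).$$

The ratio test ensures $\xi_i\le\sigma$ and $\rho_i-\xi_i\le\sigma$, which proves the first claims. The arithmetic-geometric mean inequality gives

$$(1-\xi_i)(1+\xi_i-\rho_i)\le(1-\rho_i/2)^2\le\exp(-\rho_i).$$

Finally, $t=\xi_i-\rho_i$ lies in $[-\sigma,\sigma]$. By concavity, $\log(1+t)\ge t/2$ on $[0,\sigma]$ and $\log(1+t)\ge ct$ on $[-\sigma,0]$. Both $t/2$ and $ct$ are at least $\xi_i/2-c\rho_i$. ∎

### 5.5. Complexity bounds

**Theorem 5.5.** *Let $M$ be an M-matrix. Algorithm 4.1 is well defined, and the number of its iterations is at most*

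$$26\Lambda+52\,n\log\frac{n\mu^0}\epsilon+3n.$$

*Proof.* By Lemmas 5.2 and 5.3, every iteration restores $\|f\|_G\le\frac1{100}$ and decreases $\Phi$ by at least $0.0398>\frac1{26}$.

Suppose that the gap still exceeds $\epsilon$ after $N$ iterations. Then $1.01\,n\mu^N>\epsilon$. Also $x^Ns^N\le1.01\mu^0e\le2x^0s^0$, so Lemma 2.1 applies. Write

$$\Phi=2n\log\mu+\sum_i\log(1+f_i)-\sum_i\log s_i.$$

The middle sum has modulus at most $\frac1{99}$. Therefore

$$\frac N{26}\le\Phi^0-\Phi^N\le\Lambda+2n\log\frac{1.01\,n\mu^0}{\epsilon}+\frac2{99}.$$

It follows that $N+1$ does not exceed the stated bound. ∎

**Theorem 5.6.** *Let $M$ be an M-matrix. For every $\sigma\in(0,1)$, every starting point in $\mathcal F^+$, and every admissible choice of correctors, the number of iterations of Algorithm 4.2 is at most*

$$\frac2\sigma\Big[\Lambda+(2c+1)\,n\Big(\log\frac{n\mu^0}\epsilon+2\Big)\Big].$$

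*Proof.* Suppose that $N$ iterations are performed. By (5.1), no product $x_is_i$ ever increases. Let $R$ be the sum of $\|\rho\|_1$ over all steps of these iterations. We first bound $R$.

A predictor step has $\rho=\alpha e$, so it multiplies the gap by at most $\exp(-\alpha)$. The gap exceeds $\epsilon$ before the last iteration. Hence the predictor step lengths sum to at most $\log(n\mu^0/\epsilon)+1$.

Now fix $i$. Before the last corrector step with $\rho_i>0$, if there is one, we have $x_is_i>\epsilon/n$. By (5.1), the values of $\rho_i$ in the corrector steps sum to at most $\log(1+nx_i^0s_i^0/\epsilon)+2$.

Summing over $i$ and using concavity of the logarithm, we obtain

$$R\le n\Big(\log\frac{n\mu^0}\epsilon+1\Big)+n\log\Big(1+\frac{n\mu^0}\epsilon\Big)+2n\le2n\Big(\log\frac{n\mu^0}\epsilon+2\Big).$$

In each predictor step, either $\alpha=1$ or $\max_i\max\{\xi_i,\rho_i-\xi_i\}=\sigma$. In both cases $\|\xi\|_1+\|\rho\|_1\ge\sigma$. On the other hand, (5.2) shows that every step satisfies

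$$\|\xi\|_1+\|\rho\|_1\le2\sum_i\log\frac{s_i^+}{s_i}+(2c+1)\|\rho\|_1.$$

We add this inequality over all steps. The logarithms telescope, and Lemma 2.1 gives $\sigma N\le2\Lambda+(2c+1)R$. ∎

**Corollary 5.7.** *Let $M$ be a $P_*(\kappa)$-matrix with nonpositive off-diagonal entries, let the starting point be central, and let $\sigma$ be fixed. Then both algorithms satisfy (1.1).*

*Proof.* Here $\gamma^0=\mu^0$, so $\Lambda\le n\log(3+12\kappa)$. ∎

Using $\Lambda_2$ instead gives, for every rational M-matrix, bounds polynomial in $n$, $\log(n\mu^0/\epsilon)$, and the bit length of $(M,x^0,s^0)$.

Algorithm 4.2 and the handicap are unchanged when some of the pairs $x_i,s_i$ are interchanged. Theorem 5.6, with $\Lambda_1$ in place of $\Lambda$, therefore also holds for all principal pivotal transforms of sufficient M-matrices. These include inverse M-matrices.

## 6. Three families of test problems

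### 6.1. The Csizmadia test problem

As in [6], let $M=C_n$, $q=e-C_ne$, and $x^0=s^0=e$. Thus $q_i=i-1$ and $\Lambda_2=\log((n+1)!)$. Both algorithms stop after $O(n\log(2n/\epsilon))$ iterations. For the ratio-test predictor we can find the exact order.

**Theorem 6.1.** *Let $\sigma$ be fixed and $\epsilon\le\frac14$. On this problem, Algorithm 4.2 with the corrector omitted performs $\Theta(n+\log\frac1\epsilon)$ iterations.*

*Proof.* By Lemma 5.4, all iterates satisfy $x\le e$ and $xs\le e$. Put $y_i=\sum_{j<i}(1-x_j)$, so that $s_i=x_i+y_i$ and $y$ is nondecreasing in $i$. Let $p$ be the first index with $y_p\ge3$, and let $p=n+1$ if there is none. Then

$$s_i<4\quad(i<p),\qquad x_i\le\tfrac13\quad(i\ge p). \tag{6.1}$$

The equation $(I+B)g=e$ reads

$$g_i=\frac{s_i+P_i}{s_i+x_i},\qquad P_i=\sum_{j<i}x_jg_j. \tag{6.2}$$

*Lower bound.* Suppose that a step changes $p$ to $p^+<p$. By (6.1) and Lemma 5.4,

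$$3+\tfrac23(p-1-p^+)\le y^+_{p-1}<s^+_{p-1}<2s_{p-1}<8.$$

Hence $p-p^+\le8$. Initially $p=n+1$. At termination $x_i^2\le x_is_i\le\frac14$ for all $i$, so $p\le7$. Thus at least $(n-6)/8$ iterations are needed.

Furthermore, $s_1=x_1$ and $g_1=\frac12$. A step therefore divides $x_1s_1$ by at most 4, and at least $\log_4(1/\epsilon)$ iterations are needed.

*Upper bound.* We first show that

$$\max_ig_i\le\max\{2,\ 4\max_{j<p}g_j\}. \tag{6.3}$$

Assume $p\le n$, and put $T=\max\{1,2g_{p-1}\}$. By (6.1) and (6.2), $P_{p-1}\le5g_{p-1}$, so $P_p\le6g_{p-1}\le Ty_p$. If $i\ge p$ and $P_i\le Ty_i$, then $g_i\le1+T\le2T$, and

$$P_{i+1}\le T(y_i+2x_i)\le T(y_i+1-x_i)=Ty_{i+1}.$$

Induction proves (6.3).

Call a step *long* if $\alpha\ge\sigma/2$, and *short* otherwise. A short step has $\max_ig_i>2$ and $\alpha\max_ig_i=\sigma$. By (6.3), some index $j$ then satisfies $s_j<4$ and $\xi_j\ge\sigma/4$. Consider

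$$\Psi=\sum_i\log\min\{s_i,8\}.$$

It starts at 0 and never exceeds $n\log8$. By (5.2), every step changes $\Psi$ by at least $-cn\alpha$. A short step changes it by at least $\sigma/8-cn\alpha$, because $s_j^+<8$.

Let the first phase end when the step lengths first sum to at least $2\log3$, or when the algorithm stops. The step lengths of this phase sum to less than 4. The phase therefore contains at most $8/\sigma$ long steps and at most $8(\log8+4c)n/\sigma$ short steps.

Finally, $(I+B)e=2e-q/s$, that is,

$$e=G(2e-q/s). \tag{6.4}$$

Since $q\ge0$, this gives $g\ge e/2$, and so $x^+\le\exp(-\alpha/2)x$. After the first phase we thus have $x\le e/3$ and $s\ge y\ge\frac23q$. Now (6.4) gives $g\le2e$, so all remaining steps are long. By (5.1), there are at most $1+\frac2\sigma\log\frac n\epsilon$ of them. ∎

In terms of the handicap of $C_n$, this count is $\Theta(\log(2+\kappa)+\log\frac1\epsilon)$.

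### 6.2. M-matrices that require $n\log\kappa$ steps

Call a sequence of points $(x^k,s^k)\in\mathcal F^+$ *tame* if

$$x^{k+1}\le3x^k,\qquad s^{k+1}\le3s^k,\qquad (x^k)^Ts^k\le2n\mu^0\qquad\text{for all }k.$$

Every strictly feasible Newton step with $\alpha r\le e$ satisfies the first two conditions, whichever AET produced $r$. Indeed, $\alpha u+\alpha z\le e$ and $\alpha u,\alpha z>-e$. Both of our algorithms generate tame sequences, with at most two steps per iteration.

In the next two constructions the indices run from $0$ to $m=n-1$, where $n\ge2$.

**Theorem 6.2.** *Let $K=1+4\kappa\ge72n^3$. There are an LCP with a $P_*(\kappa)$ M-matrix and a central starting point such that every tame sequence needs at least*

$$\frac{n-1}2\log_3\frac K{72n^3}$$

*steps to divide the gap by $4n^3$.*

*Proof.* Consider the system

$$s_0=x_0/K,\qquad s_i=x_i-x_{i-1}+1\quad(1\le i\le m).$$

Its matrix is a triangular M-matrix. For every $d$ we have $d_0(Md)_0\ge0$ and

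$$Kd_0(Md)_0+\sum_{i\ge1}d_i(Md)_i=\sum_{i\ge0}d_i^2-\sum_{i\ge1}d_id_{i-1}\ge0.$$

Hence (2.1) holds.

Start at the central point with $x_0=n$, so that $\mu^0=n^2/K$. This point exists, since $x_1,\dots,x_m$ are obtained successively as positive roots of quadratic equations. Put $\delta=\sqrt{2n^3/K}\le\frac16$. Along a tame sequence, all products are at most $\delta^2$.

For $i\ge1$, the inequality $s_i>\delta$ implies $x_i<\delta$. If $i<m$, it then implies $s_{i+1}>1-\delta>\frac12$. By induction,

$$s_i>\delta\quad\Longrightarrow\quad s_j>\tfrac12\ \text{ for all }j>i. \tag{6.5}$$

Call an index $i\ge1$ *active* if $\delta<s_i\le\frac12$. By (6.5), at most one index is active at any iterate.

Initially $x_i\ge n-i\ge1$, so $s_i\le\mu^0\le\delta$ for all $i\ge1$. At the end the gap is at most $1/(4K)$, so $x_0\le\frac12$ and $s_1>\frac12$. By (6.5), every $s_i$ with $i\ge1$ then exceeds $\frac12$.

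Each of these $m$ variables therefore rises from at most $\delta$ to more than $\frac12$, and it at most triples in a step. So each index is active at no fewer than $\log_3\frac1{2\delta}-1$ iterates. This number equals $\frac12\log_3\frac K{72n^3}$, and summing over $i$ proves the theorem. ∎

For $K\ge(72n^3)^2$ and $n\mu^0/\epsilon=4n^3$, both this lower bound and (1.1) have order $n\log\kappa$. In this range, both algorithms are optimal among tame methods up to a constant factor. The theorem also shows that, for tame methods, the $\widetilde O(n^{1/3})$ bound of [15] does not extend to nonsymmetric M-matrices.

### 6.3. Triangular matrices with mixed signs

The last example marks the limit of our upper bounds. It adapts the folding idea behind Murty's exponential example for pivot methods [13].

**Proposition 6.3.** *There are an LCP of bit length $O(n^2)$, whose matrix is triangular with positive diagonal, and a central starting point such that every tame sequence needs at least $2^{n-3}/\sqrt{2n}$ steps to divide the gap by $4n$.*

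*Proof.* Let $\delta=2^{-n}/(2n+2)$ and $K=\delta^{-2}$. Consider the system

$$s_0=x_0/K,\qquad s_l=x_l+2^{-l}-T_{l-1}\quad(1\le l\le m),$$

where $T_0=x_0$ and $T_l=x_l+s_l$ for $l\ge1$. Substitution gives a lower triangular matrix with diagonal $(1/K,1,\dots,1)$ and entries $\pm1,\pm2$ below it. Start at the central point with $x_0=1/\sqrt{2n}$. Along a tame sequence, all products are at most $\delta^2$, and hence $x_0\le1$.

Define $\eta_1(a)=a-\frac12$ and $\eta_{l+1}=|\eta_l|-2^{-l-1}$. On $[0,1]$, the function $\eta_l$ interpolates linearly between alternating values $\pm2^{-l}$ at the multiples of $2^{1-l}$. Its zeros are the odd multiples of $2^{-l}$. Since $T_l=|x_l-s_l|+2\min\{x_l,s_l\}$, induction gives

$$|x_l-s_l-\eta_l(x_0)|\le2(l-1)\delta. \tag{6.6}$$

Suppose that $x_0$ takes values $a<a'$, in either order, at two consecutive iterates, with $a'-a\ge2^{1-m}$. The interval $J=[a+2^{-n},a'-2^{-n}]$ contains an odd multiple $b$ of $2^{-l}$ for some $1\le l\le m$. Choose $l$ minimal. Then $b\pm2^{-l}\notin J$, so $b-a$ and $a'-b$ both lie in $[2^{-n},2^{-l}+2^{-n})$. It follows that $\eta_l(a)$ and $\eta_l(a')$ have opposite signs and moduli at least $2^{-n}$.

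By (6.6), $x_l-s_l$ changes sign in this step, and its modulus exceeds $3\delta$ at both iterates. Thus the smaller of $x_l,s_l$, which was at most $\delta$, grows beyond $3\delta$. This contradicts tameness.

Hence $x_0$ moves by less than $2^{1-m}$ in each step. A gap of at most $\mu^0/4$ requires $x_0$ to be at least halved, which proves the bound. ∎

These matrices are sufficient, and the logarithm of their handicap is $O(n^2)$ by [9, Theorem 1.2]. So no tame method has a bound polynomial in $n$, $\log(2+\kappa)$, and $\log(n\mu^0/\epsilon)$ for all sufficient matrices.

## 7. Conclusions and future research

For sufficient matrices with the sign pattern of Csizmadia's matrix, the handicap enters the complexity of CP IPAs only through its logarithm. This holds for the directions of [6] with an adaptive update parameter. It also holds for ratio-test steps without any neighborhood, as long as the corrector only aims at lowering products. Among tame methods the resulting bound is optimal in the range described after Theorem 6.2.

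Two questions remain open. The first is whether the term $n\log(n\mu^0/\epsilon)$ in Theorem 5.6 can be reduced. The second is whether that theorem extends to correctors that also raise small products, and to separate step lengths for $x$ and $s$.

Regarding separate step lengths, we record a heuristic observation that we have not turned into a proof. At the starting point of the Csizmadia test problem, (6.2) gives $g_n=\frac12(\frac32)^{n-1}$. A separate step in $s$ can therefore multiply $s_n$ by a factor of this order. With the safeguard $0.95$, undoing that growth takes about $n\log\frac32/\log20\approx0.135n$ steps. The iteration counts in [6, Table 3] grow with slope $0.137$ between $n=200$ and $n=500$.

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

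[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[3] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263–268.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[5] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim., 5 (2003), pp. 51–92.

[6] Zs. Darvay, T. Illés, J. Povh, and P. R. Rigó, *Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction*, SIAM J. Optim., 30 (2020), pp. 2628–2658.

[7] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[8] M. E.-Nagy, T. Illés, J. Povh, A. Varga, and J. Žerovnik, *Sufficient matrices: Properties, generating and testing*, J. Optim. Theory Appl., 202 (2024), pp. 204–236.

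[9] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, preprint, arXiv:2605.10701, 2026.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[11] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, preprint, arXiv:2611.07815, 2026.

[12] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., 15 (1990), pp. 191–214.

[13] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Program. Stud., 7 (1978), pp. 61–73.

[14] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra Appl., 239 (1996), pp. 103–108.

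[15] A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, preprint, arXiv:2504.20619, 2025.

[16] R. A. Willoughby, *The inverse M-matrix problem*, Linear Algebra Appl., 18 (1977), pp. 75–94.
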